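\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\widehat{\mathbf{A}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
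\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Time}{\mathsf{Time}}

\title{\textbf{Distribution-Free Low-Rank Matrix Completion\\ in Quasi-Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix completion is the prediction of unseen entries of a matrix from a sample of its entries or of their signs.
We study it for rank-$r$ matrices with $n$ rows and columns, when the sampled positions follow an arbitrary unknown distribution and no incoherence is assumed.
About $rn$ samples suffice for an exponential-time search.
The known efficient relaxations use about $n/\tau^2$ samples to reach precision $\tau$ or to handle margin $\tau$, which exceeds the number of entries once $\tau<n^{-1/2}$.
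For every fixed $r$ and $\gamma>0$, we show that $n^{1+\gamma}$ samples suffice, up to logarithmic factors, in time quasi-polynomial in $n/\tau$.
Our sample bounds do not depend on $\tau$.
They cover signs with adversarial or Massart noise, and real entries with bounded noise and outliers.
As corollaries, we obtain a fast rate for the absolute loss and guarantees for relations defined by polynomial inequalities.
The main tool is a Forster-type change of basis, chosen separately for each row and column, that can be found without knowing the factors of the matrix.
\end{abstract}

\section{Introduction}

Low-rank models are a standard way of predicting interactions between pairs of objects, for instance in collaborative filtering, link prediction and sensor localization.
In these applications the observed pairs are rarely uniform.
Users choose what to rate and sensors hear only their neighbors, so the sampling pattern depends on the matrix to be learned.

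Given $m$ observed positions $e=(i,j)$ with signs $y_e$, the natural estimator of rank $r$ solves
\begin{align}\label{eq:erm}
\min_{\bu_i,\bv_j\in\R^r}\ \sum_{e=(i,j)} 1\left[y_e\ip{\bu_i}{\bv_j}\le 0\right].
\end{align}
Srebro, Alon and Jaakkola~\cite{saj} proved that this estimator, like its analogue for real entries, generalizes from $\widetilde O(rn)$ samples under every sampling distribution.
However, problem~\eqref{eq:erm} is NP-hard already for $r=3$~\cite{bk}, and fitting real entries is also hard~\cite{hmrw}.
Efficient methods of high precision are known for incoherent matrices under uniform sampling~\cite{cr,cp} and under sampling probabilities that are bounded from below~\cite{kllst24}.
Kelner et al.~\cite{kllst23} asked what can be done from a rank bound alone, and gave an algorithm for uniform sampling.

For arbitrary sampling, efficient methods replace the rank by a norm, usually the max-norm~\cite{ss,fs,hks,hkkms}.
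Their sample bounds are of order $n/\tau^2$, where $\tau$ is the margin or the required precision.
Some polynomial loss is inherent in this replacement, since there are sign matrices of sign rank $3$ whose margin complexity is $n^{\Omega(1)}$~\cite{hhl,ls}.
As far as we know, it has remained open whether any subexponential-time algorithm comes close to the sample bound of~\cite{saj} for every constant rank when $\tau$ is an arbitrary inverse polynomial.

We answer this question affirmatively.
For fixed $r$ and $\gamma>0$, we learn signs and real entries from $\widetilde O(n^{1+\gamma})$ samples, under every distribution, in time quasi-polynomial in $n/\tau$.
With time $\exp(n^c\log(2/\tau))$ for any fixed $c>0$, the sample size becomes $\widetilde O(n)$, which is optimal up to logarithmic factors.
Our predictors are improper, so the hardness of~\eqref{eq:erm} does not apply to them.

We do not obtain polynomial time.
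For real entries, our error is proportional to the noise level, and we do not average random noise below that level.

\section{Preliminaries}

We first fix the notation and the sampling model.

\subsection{Notation}

Vectors and matrices are written in bold.
We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\norm{\cdot}_F$ for the Frobenius norm.
Logarithms are natural, and constants in $O(\cdot)$ are absolute unless stated otherwise.
Running time counts operations on real numbers, including elementary functions and eigendecompositions.

Rows and columns are the two sides of a vertex set $V$, with $|V|=n\ge16$.
A \emph{graph} is a bipartite multigraph on a subset of $V$, with positive edge weights $w_e$ that sum to one.
We write $e=(i,j)$ with the row first.
Let $d_v$ be the weighted degree of $v$, and let $\pi_v=d_v/2$.
Functions on vertices have inner product $\ip{f}{g}_\pi=\sum_v\pi_vf(v)g(v)$.
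If no vertex is isolated, the random walk operator
\[
(\W f)(v)=\frac1{d_v}\sum_{e=\{v,v'\}}w_ef(v')
\]
is a self-adjoint contraction that preserves $\pi$-means, and $\ip{f}{\W f}_\pi=\sum_ew_ef(i)f(j)$.

\subsection{Matrix Completion under Arbitrary Sampling}

The learner receives $m\ge2$ independent samples $(i,j,y)$ from an unknown distribution, where $i$ is a row, $j$ is a column and $y\in[-1,1]$.
We regard each sample as an edge $e$ with label $y_e$.
The symbols $\Prob$ and $\Exp$ refer to a fresh sample.

The learner is also given a rank $r\ge1$, a precision $\tau\in(0,1]$ and an exponent $\gamma\in(0,1]$.
For a failure probability $\delta\in(0,1/2)$, we set
\begin{gather*}
k=r+1,\qquad \beta=\frac1{64k},\qquad \ell=\left\lceil\frac4\gamma\log\log(2n)\right\rceil,\\
\Delta=\frac{n^{1+\gamma}\log^2(nm)+\log(1/\delta)}{m},\qquad
\Time=m^{O(1)}\exp\left((\log n)^{O((\log k)/\gamma)}\log\frac2\tau\right).
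\end{gather*}

\section{Main Results}

We describe the method, then state the guarantees, and finish with the lemmas behind them.
All our algorithms are deterministic.

The method has three stages.
First, it splits the sample graph into pieces on which the random walk nearly mixes in $\ell$ steps.
Second, on each piece it searches for a change of basis $\T_v$ at every vertex, after which the unknown factors behave as if they were isotropic.
In these bases, signs have a large average margin and real entries can be read off directly.
Third, it repeats the first two stages on reweighted samples and combines the resulting predictors.

\subsection{Sign Prediction Guarantees}

Here $y\in\{-1,+1\}$.
Our first result allows an arbitrary set of errors.

\begin{theorem}\label{thm:sign}
Suppose that some unit vectors $\bu_i,\bv_j\in\R^r$ satisfy $\Prob(y\ip{\bu_i}{\bv_j}<\tau)\le\epsilon$.
There is an algorithm with running time $\Time$ whose output $f$ satisfies, with probability at least $1-\delta$,
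\[
\Prob(f(i,j)\ne y)\le O\left(r^2\epsilon+r^9\Delta\right).
\]
The algorithm does not need to know $\epsilon$.
\end{theorem}
(Full proofs are in Appendix~\ref{app:proofs}.)
\begin{proof}[Proof sketch]
Lemma~\ref{lem:weaksign} gives advantage $\Omega(r^{-2})$ under every weighting of the sample that puts little weight on the errors.
We boost with capped weights, and generalization follows from Lemma~\ref{lem:count}.
\end{proof}

\begin{remark}
For $\epsilon=0$ and fixed $r$, the error is optimal up to the factor $n^\gamma\log^2(nm)$.
Indeed, take $r$ rows with the standard basis vectors as $\bu_i$, and $n/2$ columns with $\bv_j\in\{\pm1/\sqrt r\}^r$.
This shatters $rn/2$ positions with margin $1/\sqrt r$, so every learner has worst-case error $\Omega(rn/m)$ for $m\ge rn$~\cite{ehkv}.
\end{remark}

The next result tolerates random sign flips at any rate below $1/2$.

\begin{theorem}\label{thm:massart}
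Let $0\le p<1/2$ and $0<\epsilon\le1/2-p$ be given.
Suppose that some unit vectors $\bu_i,\bv_j\in\R^r$ satisfy, almost surely,
\[
|\ip{\bu_i}{\bv_j}|\ge\tau\qquad\text{and}\qquad\Prob(y\ne\sign\ip{\bu_i}{\bv_j}\mid i,j)\le p.
\]
There is an absolute constant $c_0>0$ such that, if $\Delta\le c_0\epsilon^8r^{-11}$, an algorithm with running time $\Time$ outputs $f$ with $\Prob(f(i,j)\ne y)\le p+2\epsilon$, with probability at least $1-\delta$.
\end{theorem}
\begin{proof}[Proof sketch]
We follow the scheme developed for halfspaces in~\cite{dgt,dkt}.
Lemma~\ref{lem:weaksign} finds a region on which its error rate is at most $p+\epsilon/2$.
We remove the region and repeat.
\end{proof}

If every sign is flipped with probability exactly $p$, then $f$ disagrees with the clean sign with probability at most $2\epsilon/(1-2p)$.

\subsection{Entry Recovery Guarantees}

We now turn to real labels.
Let $\mathcal M_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$.

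\begin{theorem}\label{thm:real}
Suppose that some $\M\in\mathcal M_r$ satisfies $\Prob(|M_{ij}-y|>\tau)\le\epsilon$.
There is an algorithm with running time $\Time$ whose output $f$ satisfies, with probability at least $1-\delta$,
\[
\Prob\left(|f(i,j)-y|>512(r+1)\tau\right)\le O\left(r^2(\epsilon+\Delta)\right).
\]
The algorithm does not need to know $\epsilon$.
\end{theorem}
\begin{proof}[Proof sketch]
We boost Lemma~\ref{lem:weakreal} as in Theorem~\ref{thm:sign} and take the median.
\end{proof}

Combining all scales gives a bound for the absolute loss.

\begin{corollary}\label{cor:abs}
Suppose that some $\M\in\mathcal M_r$ satisfies $\Exp|M_{ij}-y|\le\epsilon$.
In time $m^{(\log n)^{O((\log k)/\gamma)}}$ one can compute $f$ such that $\Exp|f(i,j)-y|\le O(r^3(\epsilon+\Delta))$, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $S=\lceil\log_2m\rceil$ and $\theta_s=512k2^{-s}$.
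For $s=1,\dots,S$, let $h_s$ be given by Theorem~\ref{thm:real} with $\tau=2^{-s}$ and failure probability $\delta/S$.
Set $f_0=0$, and let $f_s$ be the entrywise projection of $h_s$ onto $[f_{s-1}-\theta_{s-1},f_{s-1}+\theta_{s-1}]$.

Fix $(i,j,y)$, and let $s$ be the first index with $|h_s-y|>\theta_s$.
By induction $|f_{s-1}-y|\le\theta_{s-1}$.
The later steps move by at most $2\theta_{s-1}$ in total, so $|f_S-y|\le6\theta_s$.
If there is no such index, then $|f_S-y|\le\theta_S$.
Hence
\[
\Exp|f_S-y|\le\theta_S+O(r^3)\sum_{s=1}^S2^{-s}\left(\Prob(|M_{ij}-y|>2^{-s})+\Delta\right).
\]
The claim follows from $\sum_s2^{-s}1[z>2^{-s}]\le2z$ for $z\ge0$.
\end{proof}

\begin{remark}
The max-norm estimator has absolute loss $\epsilon+O(\sqrt{rn/m})$~\cite{ss}.
For fixed $r$, with $m=n^{3/2}$ and $\epsilon\le n^{-1/2}$, this is $O(n^{-1/4})$, whereas Corollary~\ref{cor:abs} gives $\widetilde O(n^{-1/2+\gamma})$.
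\end{remark}

The exponent $\gamma$ may depend on $n$, which trades time for samples.

\begin{corollary}
Fix $r$ and $c\in(0,1)$.
For large $n$, Theorems~\ref{thm:sign}--\ref{thm:real} hold with $n(\log n)^{O((\log k)/c)}$ in place of $n^{1+\gamma}$, and with running time $m^{O(1)}\exp(n^c\log(2/\tau))$.
\end{corollary}
\begin{proof}
Take $\gamma=C(\log k)(\log\log n)/(c\log n)$, where $C$ is the constant in the exponent of $\log n$ in $\Time$.
\end{proof}

\subsection{Intermediate Lemmas}

Let $f_v$ be the function equal to $1/\pi_v$ at $v$ and zero elsewhere.
A graph is \emph{mixing} if it has no isolated vertex and $\|\W^\ell f_v\|_\pi^2\le e^{12/\gamma}$ for all its vertices $v$.

A \emph{cover} is a sequence of nonempty subsets of $V$ whose sizes sum to at most $8n^{1+\gamma}$.
A position $(i,j)$ is assigned to the first set that contains both $i$ and $j$, and is \emph{uncovered} if there is none.
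Each set, together with the edges assigned to it, is a \emph{piece}.
We view a piece as a graph by rescaling its weights.

\begin{lemma}\label{lem:cover}
Given a graph with at most $m$ edges, one can compute in time polynomial in $n,m,\ell$ a cover whose pieces are all mixing and whose uncovered edges have weight at most $1/8$.
\end{lemma}
\begin{proof}[Proof sketch]
We locally maximize the weight inside a set $U$ divided by $|U|^{1+\gamma}$.
Small level sets of the random walk then retain little weight, and each step of the walk replaces its squared norm $Z$ by at most $10Z^{1-\gamma/4}$.
\end{proof}

Maximizing such a ratio to obtain expansion is a known device in extremal graph theory; see~\cite{tomon}.
Related decompositions were used for unique games~\cite{abs} and for planted constraint satisfaction~\cite{ghkm}.

For the central lemma, suppose that each edge has a known matrix $\B_e\in\R^{k\times k}$ with $\norm{\B_e}\le1$, and fix $\theta\ge0$.
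A \emph{scaling} is a family of invertible matrices $\T_v\in\R^{k\times k}$, one per vertex.
It determines
\[
\bG_e=\T_i^{-\top}\B_e\T_j^{-1},\qquad
\bC_e=\begin{cases}\bG_e/\norm{\bG_e}_F&\text{if }\norm{\bG_e}_F>\theta,\\ \mathbf 0&\text{otherwise,}\end{cases}\qquad
\omega=\sum_{e:\bC_e\ne\mathbf0}w_e.
\]
For hidden vectors $\ba_v\in\R^k$ with $\norm{\ba_v}^2\le k$, define
\[
\A_v=\ba_v\ba_v^\top+\frac{\tau^2}{3k}\I,\quad
t_v=\tr(\T_v\A_v\T_v^\top),\quad
\Ah_v=\frac{\T_v\A_v\T_v^\top}{1+t_v},\quad
\phi_e=\tr(\Ah_i\bC_e\Ah_j\bC_e^\top).
\]
Each $\Ah_v$ is positive semidefinite with trace below one, so $0\le\phi_e\le1$.
If $\bC_e\ne\mathbf0$, then
\begin{align}\label{eq:phi}
\phi_e=\frac{\tr(\A_i\B_e\A_j\B_e^\top)}{\norm{\bG_e}_F^2(1+t_i)(1+t_j)}
\le\frac{(\ba_i^\top\B_e\ba_j)^2+\tau^2}{\norm{\bG_e}_F^2(1+t_i)(1+t_j)},
\end{align}
because each of the three terms of the trace that involve $\tau$ is at most $\tau^2/3$.

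\begin{lemma}\label{lem:scale}
Given a mixing graph with at most $m$ edges, the matrices $\B_e$ and $\theta$, one can compute in time $\Time$ a list of scalings with the following property.
For every choice of the hidden vectors, some scaling in the list satisfies
\[
\sum_v\pi_v\tr\Ah_v\le\frac1{32}\qquad\text{and}\qquad\sum_ew_e\phi_e\ge\beta^2\left(\omega-\frac1{32}\right).
\]
\end{lemma}
\begin{proof}[Proof sketch]
We descend along a potential whose gradient at $v$ is $\Ah_v-\beta\I$.
The gradient is unknown, but mixing implies that one of polynomially many known directions makes progress until both inequalities hold.
The descent is short, so we try all sequences of directions.
\end{proof}

\begin{remark}
The potential is a regularized form of the one behind Forster's theorem~\cite{forster}, which was applied to learning halfspaces in~\cite{dkt}.
There a single transformation is applied to known vectors.
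Separate transformations for each row and column appear in block matrix scaling~\cite{dgos}.
Searching the top of the spectrum of a graph is due to~\cite{kolla,abs}, and updating until a family of tests is passed follows~\cite{ttv}.
We combine these ideas to scale vectors that are never observed.
\end{remark}

Lemma~\ref{lem:scale} yields two weak learners, each using its own type of predictor.
Both types are built on a cover, have separate parameters for each of its sets, and equal zero on uncovered positions.
\begin{itemize}
\item A \emph{piecewise matrix} has vectors $\bu_i,\bv_j\in\R^r$ for the vertices of each set, and predicts $\ip{\bu_i}{\bv_j}$.
\item A \emph{partial classifier of width $d$} has a threshold $s\ge0$ for each set, and an invertible $\bR_v\in\R^{k\times k}$ and $\X_v\in\R^{k\times d}$ for each vertex of the set.
It predicts $\sign(q)1[|q|>s]$, where $q=\tr(\X_i^\top\bR_i^\top\bR_j\X_j)/\|\bR_i^\top\bR_j\|_F$.
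\end{itemize}

\begin{lemma}\label{lem:weaksign}
Let a graph with at most $m$ edges and labels $\pm1$ be given, with $\lambda\in[0,1]$ and $\xi\in(0,1)$.
Write $F(q)=\sum_ew_e(y_eq_e-\lambda|q_e|)$.
In time $\Time\cdot\xi^{-O(1)}$ one can compute a partial classifier $h$ of width $\lceil32/\xi^2\rceil$ such that, for all unit vectors $\bu_i,\bv_j\in\R^r$, there is a function $q^*$ from positions to $[-1,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $q^*(i,j)$ is a nonnegative multiple of $\ip{\bu_i}{\bv_j}$, and $\sign(q^*)1[|q^*|>s]$ is a partial classifier of width one for every $s\ge0$.
\item[(b)] $\sum_ew_e|q^*_e|\ge\frac38\beta^2-\frac12\sum_ew_e1[|\ip{\bu_i}{\bv_j}|<\tau]$.
\item[(c)] $F(h)\ge F(q^*)-\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
We apply Lemma~\ref{lem:scale} with $\B_e=\I$.
For each scaling we solve a semidefinite program, reduce its dimension and threshold.
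\end{proof}

\begin{lemma}\label{lem:weakreal}
Given a graph with at most $m$ edges and labels in $[-1,1]$, one can compute in time $\Time$ a piecewise matrix $h$ with the following property.
If, for some $\M\in\mathcal M_r$, the edges with $|M_{ij}-y_e|>\tau$ have weight at most $\beta^2/128$, then the edges with $|h(i,j)-y_e|\le512k\tau$ have weight at least $9/16$.
\end{lemma}
\begin{proof}[Proof sketch]
We choose $\B_e$ so that $\ba_i^\top\B_e\ba_j=M_{ij}-y_e$.
Then~\eqref{eq:phi} and Lemma~\ref{lem:scale} force most $\bG_e$ to be small, so any vectors that are short in the new bases fit most labels.
\end{proof}

\begin{lemma}\label{lem:count}
On any $2m$ labeled positions, partial classifiers of width $d$ realize $\exp(O(k(k+d)n^{1+\gamma}\log(nm)))$ patterns of values.
For fixed $\theta$, piecewise matrices $h$ realize $\exp(O(rn^{1+\gamma}\log(nm)))$ patterns of the event $|h(i,j)-y|>\theta$.
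\end{lemma}
\begin{proof}
There are at most $(n+2)^{16n^{1+\gamma}}$ covers, so we may fix one.
A partial classifier then has $O(k(k+d)n^{1+\gamma})$ real parameters.
Its value at a position is determined by the signs of $Q=\tr(\X_i^\top\bR_i^\top\bR_j\X_j)$ and $Q^2-s^2\|\bR_i^\top\bR_j\|_F^2$, which have degree at most $8$.
A piecewise matrix has at most $8rn^{1+\gamma}$ parameters, and the event is determined by the signs of $\ip{\bu_i}{\bv_j}-y\pm\theta$.
As in~\cite{saj}, Lemma~\ref{lem:warren} completes the count.
\end{proof}

\section{Guarantees for Different Classes of Matrices}

Many latent position models have low rank but a very small margin.
Our first application covers every relation defined by one polynomial inequality of bounded degree.

\begin{corollary}
Fix $d$ and $s$, and let $b\ge1$.
Let rows and columns have hidden positions $\mathbf p_i,\mathbf q_j\in\mathbb Z^d$, and let $P$ be an unknown integer polynomial of degree at most $s$.
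Suppose that all coordinates and coefficients are at most $2^b$ in absolute value, and that $y=+1$ exactly when $P(\mathbf p_i,\mathbf q_j)\ge0$.
For fixed $\gamma$ and under every distribution, error $O(\Delta)$ is achieved with probability $1-\delta$ in time $m^{O(1)}2^{b(\log n)^{O(1)}}$.
The constants depend on $d,s,\gamma$.
\end{corollary}
\begin{proof}
Expand $2P+1$ in the monomials of $\mathbf p_i$.
This writes it as an inner product in dimension $\binom{d+s}{s}$ of two vectors of norm $2^{O(b)}$.
Its value is an odd integer with sign $y$.
After normalization, Theorem~\ref{thm:sign} applies with $\epsilon=0$ and $\tau=2^{-O(b)}$.
\end{proof}

This includes link prediction in geometric graphs and in point--halfspace graphs.
Our second application is the completion of distances.

\begin{corollary}
Let hidden points $\mathbf p_i,\mathbf q_j\in\R^d$ form a set of diameter at most one.
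Suppose that $|y-\norm{\mathbf p_i-\mathbf q_j}^2|\le\tau$ except with probability $\epsilon$.
Then, with probability $1-\delta$ and in time $\Time$ for $r=d+2$, one can predict the squared distances to within $O(d\tau)$, except on positions of total probability $O(d^2(\epsilon+\Delta))$.
\end{corollary}
\begin{proof}
The matrix of squared distances lies in $\mathcal M_{d+2}$.
Apply Theorem~\ref{thm:real} and the triangle inequality.
\end{proof}

\section{Concluding Remarks}

For constant rank, a small margin or a high precision need not cost additional samples, under any sampling distribution, if quasi-polynomial time is allowed.
The main remaining question is whether the search in Lemma~\ref{lem:scale} can be replaced by a polynomial-time procedure.
Even a running time polynomial in $\log(1/\tau)$ would be of interest.
For real labels with random noise of constant variance, we do not know whether this approach can attain excess squared error $n^{1+\gamma}/m$.

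\appendix

\section{Technical Lemmas}

We use the following published results.

\begin{lemma}[Warren's bound, in the form of~\cite{gj}]\label{lem:warren}
Any $N$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDN)^p$ sign vectors in $\{-1,0,1\}^N$.
\end{lemma}

\begin{lemma}[Vapnik--Chervonenkis inequalities; see~\cite{bbl}]\label{lem:vc}
Suppose that a family of events realizes at most $\Pi$ patterns on any $2m$ points.
Let $\kappa=\log(4\Pi/\delta)/m$, and let $\widehat\Prob$ be the empirical measure of $m$ independent samples.
With probability at least $1-\delta$, every event $E$ in the family satisfies
$\Prob(E)\le2\widehat\Prob(E)+O(\kappa)$ and $|\Prob(E)-\widehat\Prob(E)|\le O(\sqrt\kappa)$.
\end{lemma}

\begin{lemma}[Entropic regularization; Theorem 2.11 in~\cite{shai}]\label{lem:ftrl}
For $L\in\{1,\dots,m\}$, let $\mathcal P_L$ be the set of probability vectors in $\R^m$ with entries at most $1/L$.
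Let $\mathbf z^1,\dots,\mathbf z^J\in[-1,1]^m$, and let $\mathbf w^a$ minimize
$\sum_{b<a}\ip{\mathbf w}{\mathbf z^b}+\sqrt{J/\log m}\sum_ew_e\log w_e$ over $\mathcal P_L$.
Then, for all $\mathbf w\in\mathcal P_L$,
\[
\sum_{a=1}^J\ip{\mathbf w^a}{\mathbf z^a}\le\sum_{a=1}^J\ip{\mathbf w}{\mathbf z^a}+2\sqrt{J\log m}.
\]
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}

We prove the theorems from the intermediate lemmas, and then prove those lemmas.

\subsection{Proofs of Theorems~\ref{thm:sign} and~\ref{thm:real}}

\begin{proof}
Call a sample an \emph{outlier} if $y\ip{\bu_i}{\bv_j}<\tau$ in Theorem~\ref{thm:sign}, or if $|M_{ij}-y|>\tau$ in Theorem~\ref{thm:real}.
Let $o$ be the number of outliers.
The mean of $\exp(o)$ is at most $\exp(2m\epsilon)$, so $o\le2m\epsilon+\log(2/\delta)$ with probability at least $1-\delta/2$.
Put $\eta=\beta^2/128$.

\paragraph{Step 1: The advantage of the weak learners.}
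Consider weights on the sample under which the outliers have weight at most $\eta$.

For signs, apply Lemma~\ref{lem:weaksign} with $\lambda=0$ and $\xi=\beta^2/6$.
By (a), $y_eq_e^*=|q_e^*|$ except on outliers.
By (b),
\[
F(q^*)\ge\tfrac38\beta^2-\tfrac12\eta-2\eta\ge\beta^2/3.
\]
By (c), the scores $z_e=y_eh(i,j)$ satisfy $\ip{\mathbf w}{\mathbf z}\ge g$, with $g=\beta^2/6$.

For real labels, apply Lemma~\ref{lem:weakreal}.
Let $z_e=1$ if $|h(i,j)-y_e|\le512k\tau$, and $z_e=-1$ otherwise.
Then $\ip{\mathbf w}{\mathbf z}\ge g$, with $g=1/8$.

\paragraph{Step 2: Boosting.}
We use capped weights, as in~\cite{bhk}.
Let $J$ be the smallest odd integer above $4g^{-2}\log m$.
For each $L\in\{1,\dots,m\}$, run $J$ rounds with the weights of Lemma~\ref{lem:ftrl}, taking $\mathbf z^a$ to be the scores of the weak learner on $\mathbf w^a$.
Say that a labeled position \emph{fails} if the sum of its $J$ scores is at most zero.
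Keep the run with the fewest failing samples.
Output the sign of the sum of its predictors in Theorem~\ref{thm:sign}, and their median in Theorem~\ref{thm:real}.
In both cases the error event of the theorem implies failure.

At most $o/\eta$ samples fail.
This is trivial if $o/\eta\ge m$.
Otherwise take $L=\lfloor o/\eta\rfloor+1$.
Every vector of $\mathcal P_L$ gives the outliers weight at most $\eta$, so Step 1 applies in each round.
If $L$ samples failed, comparing with the uniform weights on them would give $gJ\le2\sqrt{J\log m}$, contrary to the choice of $J$.

\paragraph{Step 3: Generalization.}
The failure event is determined by the scores of $J$ predictors.
For signs, $J=O(r^4\log m)$ and the width is $O(r^4)$, so Lemma~\ref{lem:count} gives $\log\Pi=O(r^9n^{1+\gamma}\log^2(nm))$.
For real labels, $J=O(\log m)$ and $\log\Pi=O(rn^{1+\gamma}\log^2(nm))$.
By Lemma~\ref{lem:vc}, with probability at least $1-\delta/2$, a fresh sample fails with probability at most $2o/(\eta m)+O(\log(8\Pi/\delta)/m)$.
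Since $1/\eta=O(r^2)$, both theorems follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:massart}}

\begin{proof}
Set $\lambda=1-2p-\epsilon$, $\xi=\epsilon\beta^2/8$ and $J=\lceil\xi^{-1}\log(1/\epsilon)\rceil$.
While more than $\epsilon m$ samples remain, and for at most $J$ rounds, apply Lemma~\ref{lem:weaksign} with uniform weights on the remaining samples, and remove those with $h\ne0$.
The output $f$ uses the first nonzero prediction, and is $+1$ if there is none.

\paragraph{Step 1: Uniform convergence.}
Consider partial classifiers of width $\lceil32/\xi^2\rceil=O(r^4\epsilon^{-2})$.
They include those of width one and the zero classifier.
Let $R$ range over the sets of positions on which $J$ such classifiers all vanish, and let $h'$ be one more such classifier.
Take the events $R\cap\{yh'=1\}$ and $R\cap\{yh'=-1\}$, together with the error events of all possible outputs.

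Since $J=O(r^2\epsilon^{-2})$, Lemma~\ref{lem:count} gives $\log\Pi=O(r^7\epsilon^{-4}n^{1+\gamma}\log(nm))$.
By Lemma~\ref{lem:vc}, with probability at least $1-\delta$, all these events have deviation $O(\sqrt{r^7\epsilon^{-4}\Delta})$.
This is at most $\epsilon^2\beta^2/16$ if $c_0$ is small enough.
Assume from now on that this holds.

\paragraph{Step 2: One round.}
Let $R$ be the set of positions on which all earlier classifiers vanish.
Take $q^*$ from Lemma~\ref{lem:weaksign}, and put $h_s=\sign(q^*)1[|q^*|>s]$.
By (a) and the noise assumption, the function
\[
1_R\,\big(yh_s-(1-2p)|h_s|\big)=2p\,1_{R\cap\{yh_s=1\}}-(2-2p)\,1_{R\cap\{yh_s=-1\}}
\]
has nonnegative expectation.
Its empirical mean is therefore at least $-\epsilon^2\beta^2/8$.
Integrate over $s\in[0,1]$, and recall that $R$ contains more than $\epsilon m$ samples.
This gives $\sum_ew_e(y_eq_e^*-(1-2p)|q_e^*|)\ge-\xi$.
By (b) and (c),
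\[
F(h)\ge\tfrac38\epsilon\beta^2-\xi-\xi=\xi.
\]
Hence $h$ is nonzero on at least a fraction $\xi$ of the remaining samples.
Since $F(h)>0$, its error rate on those samples is at most $(1-\lambda)/2=p+\epsilon/2$.

\paragraph{Step 3: The final error.}
Since $(1-\xi)^J\le\epsilon$, at most $\epsilon m$ samples remain at the end.
The empirical error of $f$ is at most $p+3\epsilon/2$, and Step 1 bounds its true error by $p+2\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
We extract pieces one at a time, while the remaining edges have weight above $1/8$.
Let $w(U)$ be the weight of the remaining edges inside $U$.
Call $w(U)/|U|^{1+\gamma}$ the \emph{score} of a nonempty set $U$.

\paragraph{Step 1: Finding a piece.}
Start from $U=V$.
If deleting one vertex strictly increases the score, delete it and repeat.
When no deletion does so, every degree inside $U$ is at least
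\[
w(U)\left(1-(1-1/|U|)^{1+\gamma}\right)\ge w(U)/|U|.
\]
The graph on $U$, with rescaled weights, then has $\pi_v\ge1/(2|U|)$ for all $v$.
In this graph, examine all nonempty level sets $\{h>s\}$ of the functions $h=(\W^af_v+\W^{a+1}f_v)/2$, for $v\in U$ and $0\le a<\ell$.
If one has a strictly larger score, replace $U$ by it and return to the deletions.
Otherwise append $U$ to the cover and remove all remaining edges inside it.

Every replacement shrinks $U$, so this takes polynomial time.
The final score is at least the initial one, which gives $w(U)\ge|U|/(8n^{1+\gamma})$.
The pieces are edge-disjoint, so their sizes sum to at most $8n^{1+\gamma}$.

Now rescale so that $w(U)=1$.
Every examined level set $L$ satisfies
\begin{align}\label{eq:level}
w(L)\le(|L|/|U|)^{1+\gamma}\le(2\pi(L))^{1+\gamma}\le4\pi(L)^{1+\gamma}.
\end{align}

\paragraph{Step 2: One step of the walk.}
Fix $v\in U$ and $a<\ell$.
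Put $f=\W^af_v$, $g=\W f$, $h=(f+g)/2$ and $Z=\norm f_\pi^2$.
These functions are nonnegative with $\pi$-mean one, so $Z\ge1$.
Moreover $\norm h_\pi^2\le Z$, and $\ip{h}{\W h}_\pi\ge\frac12\ip{g}{\W f}_\pi=\frac12\norm g_\pi^2$.

Let $s_0=\sqrt Z$ and $\kappa=Z^{-\gamma/4}$.
If $h_e^-\le h_e^+$ are the values of $h$ at the ends of $e$, then
\[
h_e^-h_e^+\le s_0h_e^++\frac\kappa2(h_e^+)^2+\frac1{2\kappa}(h_e^-)^2\,1[h_e^->s_0].
\]
We have $\sum_ew_eh_e^+\le2$ and $\sum_ew_e(h_e^+)^2\le2Z$.
For $s\ge s_0$, the set $L_s=\{h>s\}$ has $\pi(L_s)\le1/s_0$, so~\eqref{eq:level} gives $w(L_s)\le4\kappa^2\pi(L_s)$.
Therefore
\[
\sum_ew_e(h_e^-)^2\,1[h_e^->s_0]=s_0^2\,w(L_{s_0})+\int_{s_0}^\infty2s\,w(L_s)\,ds\le4\kappa^2\norm h_\pi^2\le4\kappa^2Z.
\]
Thus $\ip{h}{\W h}_\pi\le2\sqrt Z+3\kappa Z\le5Z^{1-\gamma/4}$, and $\norm g_\pi^2\le10Z^{1-\gamma/4}$.

\paragraph{Step 3: Iteration.}
Initially $\norm{f_v}_\pi^2=1/\pi_v\le2n$.
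By Step 2 and the choice of $\ell$,
\[
\log\|\W^\ell f_v\|_\pi^2\le e^{-\gamma\ell/4}\log(2n)+\frac{4\log10}\gamma\le1+\frac{10}\gamma\le\frac{12}\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

\begin{proof}
Let $\mathcal H$ be the space of families $\X=(\X_v)$ of symmetric $k\times k$ matrices, with inner product $\ip{\X}{\mathbf Y}_\pi=\sum_v\pi_v\tr(\X_v\mathbf Y_v)$.
We also write $\I$ for the family of identity matrices.
Fix an orthonormal basis of the symmetric $k\times k$ matrices.
Placing one of its elements at a single vertex $v$ and dividing by $\sqrt{\pi_v}$ gives an orthonormal basis $\mathcal B$ of $\mathcal H$.
Set
\[
\rho=\frac{\beta^2}{64},\qquad\alpha=\frac{\rho^\ell}{ke^{6/\gamma}},\qquad\Gamma=\log(k+2)+\log\frac{3k}{\tau^2}.
\]

\paragraph{Step 1: The operator of a scaling.}
Given a scaling, define an operator $\K$ on $\mathcal H$, for rows $i$ and columns $j$, by
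\[
(\K\X)_i=\frac1{d_i}\sum_{e=(i,j)}w_e\bC_e\X_j\bC_e^\top,\qquad
(\K\X)_j=\frac1{d_j}\sum_{e=(i,j)}w_e\bC_e^\top\X_i\bC_e.
\]
It does not depend on the hidden vectors.
It is self-adjoint, and $\ip{\X}{\K\X}_\pi=\sum_ew_e\tr(\X_i\bC_e\X_j\bC_e^\top)$.
In particular,
\begin{align}\label{eq:forms}
\ip{\I}{\K\I}_\pi=\omega,\qquad\langle\Ah,\K\Ah\rangle_\pi=\sum_ew_e\phi_e.
\end{align}
Let $|\X|$ be the function $v\mapsto\norm{\X_v}_F$.
Since $\norm{\bC_e}\le1$, we have $|\K\X|\le\W|\X|$ pointwise, and hence $|\K^\ell\X|\le\W^\ell|\X|$.
A basis element at $v$ has $|\X|=\sqrt{\pi_v}f_v$, and there are at most $k^2$ of them.
As the graph is mixing,
\begin{align}\label{eq:trace}
\sum_{\X\in\mathcal B}\|\K^\ell\X\|_\pi^2\le k^2\sum_v\pi_v\|\W^\ell f_v\|_\pi^2\le k^2e^{12/\gamma}.
\end{align}

\paragraph{Step 2: The search.}
The \emph{directions} of a scaling are the unit vectors $\pm\I/\sqrt k$ and $\pm\K^\ell\X/\|\K^\ell\X\|_\pi$, for $\X\in\mathcal B$ with $\K^\ell\X\ne0$.
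Each direction $\bH$ defines a child scaling $\T_v'=\exp(-\alpha\bH_v/2)\T_v$.
Start from $\T_v=\I$, and list all nodes of the resulting tree down to depth $N=\lfloor2\Gamma/\alpha^2\rfloor+1$.

Each node has at most $2nk^2+2$ children.
Since $\alpha^{-2}=(\log n)^{O((\log k)/\gamma)}$, the list is computed in time $\Time$.

\paragraph{Step 3: The list contains a stationary scaling.}
Fix the hidden vectors, and let $\D=\Ah-\beta\I$.
Call a scaling \emph{stationary} if $|\ip{\D}{\bH}_\pi|\le\alpha$ for all its directions $\bH$.
Define
\[
\Psi(\T)=\sum_v\pi_v\left(\log(1+t_v)-\beta\log\det(\T_v^\top\T_v)\right).
\]
At the root, $t_v=\tr\A_v\le k+1$, so $\Psi\le\log(k+2)$.
For any scaling,
\[
\left(\frac{\tau^2}{3k}\right)^k\det(\T_v^\top\T_v)\le\det(\T_v\A_v\T_v^\top)\le(1+t_v)^k.
\]
Since $\beta k<1$, this gives $\Psi\ge-\log(3k/\tau^2)$.
Thus $\Psi$ never falls more than $\Gamma$ below its value at the root.

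Consider the child in direction $\bH$.
The quantity $\log\det(\T_v^\top\T_v)$ changes by $-\alpha\tr\bH_v$, and
\[
\frac{1+t_v'}{1+t_v}=1-\tr\Ah_v+\tr\left(\Ah_v\exp(-\alpha\bH_v)\right).
\]
Take an orthonormal eigenbasis of $\bH_v$.
Let $\zeta$ equal the eigenvalue of its element $\x$ with probability $\x^\top\Ah_v\x$, and equal zero with the remaining probability.
The right-hand side above is the mean of $\exp(-\alpha\zeta)$.
Since $|\zeta|\le\norm{\bH_v}_F$ and $\zeta$ has mean $\tr(\Ah_v\bH_v)$, Hoeffding's lemma gives
\[
\log\frac{1+t_v'}{1+t_v}\le-\alpha\tr(\Ah_v\bH_v)+\frac{\alpha^2}2\norm{\bH_v}_F^2.
\]
Averaging over $v$ yields $\Psi(\T')\le\Psi(\T)-\alpha\ip{\D}{\bH}_\pi+\alpha^2/2$.

The directions are closed under negation, so every nonstationary scaling has a child that lowers $\Psi$ by at least $\alpha^2/2$.
Starting from the root, this cannot happen $N$ times in a row.
Hence some scaling in the list is stationary.

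\paragraph{Step 4: Consequences of stationarity.}
The direction $\I/\sqrt k$ gives
\[
\sum_v\pi_v\tr\Ah_v\le\beta k+\alpha\sqrt k\le\frac1{32},
\]
which is the first claim.
By Parseval's identity, the remaining directions and~\eqref{eq:trace},
\[
\|\K^\ell\D\|_\pi^2=\sum_{\X\in\mathcal B}\langle\D,\K^\ell\X\rangle_\pi^2\le\alpha^2k^2e^{12/\gamma}=\rho^{2\ell}.
\]
With $x=\tr\Ah_v\in[0,1]$, we have $\norm{\D_v}_F^2\le x^2-2\beta x+\beta^2k\le1$, so $\norm\D_\pi\le1$.
H\"older's inequality in an eigenbasis of $\K$ now gives
\[
\norm{\K\D}_\pi\le\|\K^\ell\D\|_\pi^{1/\ell}\,\norm\D_\pi^{1-1/\ell}\le\rho.
\]
Finally, $\|\Ah+\beta\I\|_\pi\le2$.
By~\eqref{eq:forms} and self-adjointness,
\[
\sum_ew_e\phi_e-\beta^2\omega=\langle\Ah+\beta\I,\K\D\rangle_\pi\ge-2\rho=-\frac{\beta^2}{32},
\]
which is the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weaksign}}

\begin{proof}
Compute the cover of Lemma~\ref{lem:cover}.
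On each piece, apply Lemma~\ref{lem:scale} with $\B_e=\I$ and $\theta=0$, so that $\omega=1$.
Put $\bR_v=\T_v^{-1}$.
The formula $\bC_{ij}=\bR_i^\top\bR_j/\|\bR_i^\top\bR_j\|_F$ extends $\bC_e$ to all positions assigned to the piece.

\paragraph{Step 1: The function $q^*$.}
Take $\ba_i=(\bu_i,0)$ and $\ba_j=(\bv_j,0)$.
On each piece choose the scaling promised by Lemma~\ref{lem:scale}, and let $\x_v=\T_v\ba_v/\sqrt{1+t_v}$.
Then $\norm{\x_v}\le1$.
Define $q^*=0$ on uncovered positions, and otherwise
\[
q^*(i,j)=\x_i^\top\bC_{ij}\x_j=\frac{\ip{\bu_i}{\bv_j}}{\|\bR_i^\top\bR_j\|_F\sqrt{(1+t_i)(1+t_j)}}.
\]
Then $|q^*|\le1$ and (a) holds.
On covered edges with $|\ip{\bu_i}{\bv_j}|\ge\tau$, inequality~\eqref{eq:phi} gives $\phi_e\le2(q_e^*)^2\le2|q_e^*|$.
On the other covered edges we use $\phi_e\le1$.
By Lemma~\ref{lem:scale}, the sum of $w_e\phi_e$ over all covered edges is at least $\frac78\cdot\frac{31}{32}\beta^2\ge\frac34\beta^2$.
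This proves (b).

\paragraph{Step 2: A semidefinite program.}
Since $F$ is additive over pieces, it suffices to prove (c) on each piece with rescaled weights.
For each scaling in its list, maximize $F(q)$ over
\[
q_e=\tr(\X_i^\top\bC_e\X_j),\qquad\X_v\in\R^{k\times nk},\quad\norm{\X_v}_F\le1.
\]
The values $q_e\in[-1,1]$ are linear in the positive semidefinite block matrix $(\X_v\X_{v'}^\top)$, and $F$ is concave and piecewise linear.
This is therefore a semidefinite program, and we solve it to accuracy $\xi/2$.
For the scaling of Step 1, $q^*$ is feasible, so the solution satisfies $F(q)\ge F(q^*)-\xi/2$.

\paragraph{Step 3: Rounding.}
Let $d=\lceil32/\xi^2\rceil$.
Let $\bS\in\R^{nk\times d}$ have four-wise independent uniform entries $\pm1/\sqrt d$, drawn from a sample space of polynomial size~\cite{abi}.
Replace each $\X_v$ by $\X_v\bS$, and call the new values $q_e'$.
The matrix $\N=\X_i^\top\bC_e\X_j$ has $\norm\N_F\le1$.
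Since $q_e'=\tr(\bS^\top\N\bS)$, its mean is $q_e$ and its variance is
\[
\frac1d\sum_{a<b}(N_{ab}+N_{ba})^2\le\frac2d.
\]
Let $\bar q_e$ be $q_e'$ clipped to $[-1,1]$, which can only move it closer to $q_e$.
The map $z\mapsto y_ez-\lambda|z|$ is $2$-Lipschitz, so the mean of $F(\bar q)$ is at least $F(q)-2\sqrt{2/d}\ge F(q)-\xi/2$.
Moreover,
\[
F(\bar q)=\int_0^1F\left(\sign(q')1[|q'|>s]\right)ds.
\]
Thus some $\bS$ and $s$ give a partial classifier of width $d$ with value at least $F(q^*)-\xi$.
We try all scalings, all $\bS$, and the thresholds $0$ and $|q_e'|$, and keep the best classifier on each piece.
This procedure does not use $\bu_i$ or $\bv_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weakreal}}

\begin{proof}
Compute the cover of Lemma~\ref{lem:cover}.
On each piece, apply Lemma~\ref{lem:scale} with $\B_e=\mathrm{Diag}(1,\dots,1,-y_e)$ and $\theta=8\tau/\beta=512k\tau$.
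For each scaling, let $\widehat\ba_v$ minimize $\norm{\T_v\ba}$ over the vectors $\ba$ whose last coordinate is one.
Write $\widehat\ba_i=(\widehat\bu_i,1)$ and $\widehat\ba_j=(\widehat\bv_j,1)$, and predict $\langle\widehat\bu_i,\widehat\bv_j\rangle$.
On each piece, keep the scaling whose predictions are within $\theta$ of the labels on the largest weight.

\paragraph{Step 1: The hidden vectors.}
Among the rows of $\M$, choose a basis of the row space that spans the largest volume.
By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis.
Hence $M_{ij}=\ip{\bu_i}{\bv_j}$ with $\bu_i,\bv_j\in[-1,1]^r$.
The vectors $\ba_i=(\bu_i,1)$ and $\ba_j=(\bv_j,1)$ have squared norm at most $k$, and $\ba_i^\top\B_e\ba_j=M_{ij}-y_e$.

Call a piece \emph{good} if the edges with $|M_{ij}-y_e|>\tau$ carry at most a fraction $\beta^2/16$ of its weight.
By Markov's inequality, the other pieces have weight at most $1/8$.
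The good pieces therefore have weight at least $3/4$.

\paragraph{Step 2: A good piece.}
Rescale its weights, and take the scaling promised by Lemma~\ref{lem:scale}.
By~\eqref{eq:phi}, every edge with $|M_{ij}-y_e|\le\tau$ has $\phi_e\le2\tau^2/\theta^2=\beta^2/32$.
Therefore
\[
\beta^2\left(\omega-\frac1{32}\right)\le\sum_ew_e\phi_e\le\frac{\beta^2}{32}+\frac{\beta^2}{16},
\]
and so $\omega\le1/8$.

A vertex with $t_v>1$ has $\tr\Ah_v>1/2$.
Such vertices have $\pi$-mass at most $1/16$, and the edges touching them have weight at most $1/8$.
Hence edges of total weight at least $3/4$ satisfy $\norm{\bG_e}_F\le\theta$ and $t_i,t_j\le1$.
At both ends of such an edge, $\norm{\T_v\widehat\ba_v}^2\le\norm{\T_v\ba_v}^2\le t_v\le1$, and thus
\[
\left|\langle\widehat\bu_i,\widehat\bv_j\rangle-y_e\right|=\left|(\T_i\widehat\ba_i)^\top\bG_e(\T_j\widehat\ba_j)\right|\le\theta.
\]
The scaling that we keep does at least as well.
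Summing over the good pieces gives weight at least $\frac34\cdot\frac34=\frac9{16}$.
\end{proof}

\end{document}
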